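# Shelah's Rank, Tree Resolution and the Infinitary Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schematic cut elimination turns the infinitary pigeonhole principle into a clause set schema, and Cerna's refutation of it runs through every ordering of the $n$ holes. We study when such a cost is unavoidable. Every family of subsets of an infinite set that contains the singletons gives an encoding of the principle, and we classify all these encodings. If the family is stable, with Shelah rank $k$ and degree $\mu$, the smallest tree resolution refutation has size $2^{(1+o(1))(n/\mu)\log^{(k)}n}$, where $\log^{(k)}$ is the $k$-fold logarithm, and the least depth is $n^{1+1/(2^k-1)+o(1)}$. Otherwise the size is $2^{(1+o(1))n}$ and the depth is linear. The lower bounds by rank hold for every symmetric clause set schema with at most one index per atom and a model of that rank and degree. For finite symmetric schemata with any number of indices per atom, a stable model forces depth $n^{1+\varepsilon}$. This excludes resolution proof schemata whose index terms use only zero and successor. We also show that Riis' gap theorem for tree resolution has no second gap between $2^{O(n)}$ and $2^{\Omega(n\log n)}$.

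## 1 Introduction

Gentzen's cut elimination [12] removes the lemmas from a proof and exposes the instances on which it rests. The CERES method [1] reduces this task to refuting a clause set by resolution. For inductive arguments, presented as proof schemata, one obtains a sequence of clause sets. Their refutations must then be described by a single recursive program, a *resolution proof schema* [11].

Cerna and Leitsch found such a program for an ordered version of the infinitary pigeonhole principle [7]. For the unordered version, the *Non-injectivity Assertion* (NiA), their refutation grew too wide for its depth [6]. Cerna [5] traced the difficulty to its use of every ordering of the holes, and introduced carriage return lists to express it. He left open whether another refutation avoids the problem. Later work has enlarged the language further [8, 14]. We ask instead which property of a clause set makes this behaviour necessary.

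Proof complexity supplies part of the answer. By Riis' gap theorem [17], a first-order sentence without finite models has tree resolution refutations of polynomial size if it has no infinite model, and requires size $2^{\Omega(n)}$ otherwise. Improving on Buss and Pitassi [4], Dantchev and Riis [10] showed that the usual pigeonhole clauses have tree size $2^{\Theta(n\log n)}$, even with infinitely many pigeons. The question whether a second gap separates $2^{O(n)}$ from $2^{\Omega(n\log n)}$ goes back, as far as we know, to their discussion of the gap theorem.

In this work we show that Shelah's stability theory [18] governs this range. Take an infinite set of pigeons and a family of subsets containing the singletons. Encode the principle with an atom "the pigeon in hole $i$ belongs to $F$" for each member $F$. Thm. 15 determines the complexity of every such encoding.

| Family | $\log_2$ of the least tree size | Least depth |
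|---|---|---|
| stable, of rank $k$ and degree $\mu$ | $(1+o(1))\frac n\mu\log^{(k)}n$ | $n^{1+1/(2^k-1)+o(1)}$ |
| unstable | $(1+o(1))\,n$ | $\Theta(n)$ |

All values $k,\mu\ge1$ occur. Size $n^{\Omega(n)}$ is needed exactly in rank one, and linear depth is possible exactly when the family defines arbitrarily long orders. The lower bounds by rank apply to every symmetric schema (Def. 1) with at most one index per atom and a model over the family.

We then prove two further results. First, there is no second gap: the sentence asserting a pairing function has tree size $2^{(1+o(1))n\log\log n}$, and other sentences have size $2^{\Theta(n(\log^{(k)}n)^\alpha)}$ for every $k\geq 1$ and rational $0<\alpha<1$. Second, a finite symmetric schema of any arity that has a stable model requires depth $n^{1+\varepsilon}$. It therefore has no resolution proof schema whose index terms use only zero and successor.

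Our biased adversary is related to the asymmetric Prover–Delayer game of [3]. We borrow the experts of online learning [2, 15], and the samples of Sec. 7 adapt the indivisible sets of Malliaris and Shelah [16]. The upper bound in the unstable case is the familiar diagonal search for a missing string (see [19]).

The rest of the paper is organized as follows. Sec. 2 introduces schemata and rank. Sec. 3 defines the encodings, Sec. 4 refutes them, and Sec. 5 proves the matching lower bounds. Sec. 6 treats the second gap and Sec. 7 treats atoms with several indices. Sec. 8 concludes.

## 2 Clause Set Schemata and Rank

In this section we fix our notions of schema, refutation and rank. We write $[n]=\{0,\dots,n-1\}$. Logarithms are binary, and $\log^{(0)}n=n$.

### 2.1 Symmetric schemata

We use an individual sort $\iota$ and an index sort $\omega$. Function symbols act on $\iota$ only.

**Definition 1 (Symmetric schema).** A *symmetric schema* $\mathcal C$ consists of a set of *local clauses* and a set of *choice atoms* $S(\bar t,\bar j,i)$, each with a distinguished index variable $i$. All index arguments are variables. The clause set $\mathcal C(n)$ consists of the local clauses and the *choice clauses*
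$$\vdash S(\bar t,\bar j,0),\dots,S(\bar t,\bar j,n-1),$$
with the remaining index variables instantiated in $[n]$ in all ways. The elements of $[n]$ are *holes*. The schema is *finite* if both sets are finite, and *monadic* if no predicate has more than one index argument.

No order, successor or equality on indices is built in, though they may be axiomatized as predicates.

**Definition 2 (Model).** A *model* of $\mathcal C$ is a two-sorted structure satisfying the universal closures of the local clauses and of the formulae $\exists i\,S(\bar t,\bar j,i)$. A *set system* $(H,\mathcal F)$ is a nonempty set of *points* with a family of subsets. The model is *over* $(H,\mathcal F)$ if its index domain is $H$ and $\mathcal F$ contains every set defined by an atom with one index variable, possibly repeated, and with parameters in the other positions.

### 2.2 Refutations and resolution proof schemata

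Refutations are resolution refutations, first-order or ground, with weakening allowed. The *depth* is the largest number of resolution steps on a branch. The *tree size* is the number of leaves after unfolding the refutation into a tree.

The unfolded tree can be grounded without changing its shape, and is then a decision tree. Starting at the empty clause, we query the resolved atom and pass to a premise falsified by the answers. Any consistent answers lead to a ground instance of an input clause whose literals have all been answered false. We call this a *walk*. Conversely, a decision tree that always finds a falsified clause gives a refutation of no greater size or depth.

A resolution proof schema [5, 11] has finitely many symbols $\varrho_i$, with one rewrite rule for $\varrho_i(0,\dots)$ and one for $\varrho_i(m+1,\dots)$. The right sides are finite resolution terms. Their leaves are clause schemata, calls of $\varrho_j$ with $j>i$, or, in the second rule, calls $\varrho_i(m,\dots)$. We call the schema *arithmetic-free* if the $\omega$-arguments of all calls, including the initial one, are built from $0$, $s$ and variables. Individual terms and clause arguments are unrestricted.

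**Lemma 3.** *The $n$-th instance of an arithmetic-free resolution proof schema has depth $O(n)$.*

*Proof.* A rewrite step increases the largest $\omega$-value by at most a constant $c$. A branch that enters $\varrho_i$ with values at most $N$ leaves it within $N+1$ steps, with values at most $(c+1)(N+1)$, and never returns. Each step adds bounded depth. ∎

### 2.3 Rank and degree

Fix $(H,\mathcal F)$. The *sides* of $F\in\mathcal F$ are $F$ and $H\setminus F$. To *split* a set is to intersect it with the two sides of some $F$. A *$t$-partition* of $X$ is obtained from $X$ by splitting a part $t-1$ times.

**Definition 4 (Rank).** Let $d\ge2$. Put $\mathrm{rk}_d(\emptyset)=-1$, and $\mathrm{rk}_d(X)\ge0$ for nonempty $X$. Put $\mathrm{rk}_d(X)\ge j+1$ if $X$ has a $d$-partition whose parts all have $\mathrm{rk}_d\ge j$. If $0\le\mathrm{rk}_d(X)<\infty$, let $g_d(X)$ be the largest $t$ such that $X$ has a $t$-partition into parts of rank $\mathrm{rk}_d(X)$.

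The *rank* of the system is $k=\min_d\mathrm{rk}_d(H)$. If $k$ is finite, the system is *stable*, and its *degree* is $\mu=\min\{g_d(H):\mathrm{rk}_d(H)=k\}$.

These are finitary forms of Shelah's local rank and multiplicity [18], the local analogues of Morley rank and degree. The proofs use only Def. 4.

**Lemma 5.**

1. *$\mathrm{rk}_d(X)$ is monotone in $X$ and nonincreasing in $d$.*
2. *If $\mathrm{rk}_2(X)\ge j(d-1)$, then $\mathrm{rk}_d(X)\ge j$.*
3. *Let $\mathrm{rk}_d(X)=j$ with $0\le j<\infty$. Then $1\le g_d(X)<d$. If $Y\subseteq X$ has rank $j$, then $g_d(Y)\le g_d(X)$. If $X$ splits into parts $Y,Y'$ of rank $j$, then $g_d(Y)+g_d(Y')\le g_d(X)$.*

*Proof.* The splits of a partition can be applied to any superset, and undoing the last split merges two parts. This gives (1) by induction, and the first two claims of (3). For the last claim, combine the partitions of $Y$ and $Y'$. For (2), split $d-1$ times, losing at most one unit of $\mathrm{rk}_2$ each time, and use induction. ∎

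Thus stability means that $\mathrm{rk}_2(H)$, the Littlestone dimension, is finite. Equivalently, the system does not have the order property [13, Sec. 6.7].

An *expert* is a rule that reads sets $F_1,F_2,\dots\in\mathcal F$ one at a time and chooses a side of each.

**Lemma 6 ([2, 15]).** *Let $\mathrm{rk}_2(H)\le\ell$. For every $T$ there is a collection of at most $(T+1)^\ell$ experts such that, for every point $b$ and every sequence of length at most $T$, one of them always chooses the side containing $b$.*

*Proof.* Take one expert for each set $E$ of at most $\ell$ times in $\{1,\dots,T\}$. It keeps the intersection $V$ of the sides chosen so far, and prefers the side whose intersection with $V$ has larger $\mathrm{rk}_2$, with a fixed rule for ties. It takes the preferred side except at the times in $E$. Each exception lowers $\mathrm{rk}_2(V)$, so following $b$ requires at most $\ell$ exceptions. ∎

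## 3 The Pigeonhole Principle over a Set System

In this section we define the clause sets to be classified.

**Definition 7.** Let $H$ be infinite and let $\mathcal F$ contain all singletons. The monadic schema $\mathrm{PH}_{\mathcal F}$ has a predicate $F(i)$ for each $F\in\mathcal F$. For all $b\in H$ and $F\in\mathcal F$ it has the clauses
$$\vdash\{b\}(0),\dots,\{b\}(n-1),\qquad \{b\}(i)\vdash F(i)\ \text{ if }b\in F,\qquad \{b\}(i),F(i)\vdash\ \text{ if }b\notin F.$$

Membership gives a model over $(H,\mathcal F)$, and the rank is at least one. If $\mathcal F$ contains only the singletons, these are the usual pigeonhole clauses with infinitely many pigeons.

**Example 8.** Let $H=[\mu]\times\mathbb N^k$. A *flat* is obtained by fixing the first coordinate and any set of the others. The system of flats has rank $k$ and degree $\mu$.

Indeed, a flat with $j$ free coordinates has $\mathrm{rk}_d=j$ for every $d$. Parallel subflats give the lower bound. For the upper bound, every proper split has a smaller flat as one part. Now consider a $t$-partition of $H$. Each part either lies in a flat with fewer than $k$ free coordinates, or contains a copy of $\mathbb N^k$ with finitely many such flats removed. At most $\mu$ parts are of the second kind. So $\mathrm{rk}_d(H)=k$ exactly when $d>\mu$, and then $g_d(H)=\mu$.

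For $\mu=1$ this is an infinite form of the product encoding of [9]. In contrast, $\mathbb N$ with its singletons and initial segments is unstable.

## 4 Refutation of the Clause Set Schema

In this section we construct decision trees for $\mathrm{PH}_{\mathcal F}(n)$. A point $b$ is *excluded* from hole $i$ if some atom $F(i)$ has received an answer that is wrong for $b$. Once $b$ is excluded from all holes, querying $\{b\}(0),\{b\}(1),\dots$ finds a falsified clause. This last step multiplies the size by at most $n+1$ and adds at most $n$ to the depth.

**Lemma 9.** *Fix $k\geq1$, let $\mathrm{rk}_{n+1}(X)\ge k$, and take at most $m\le n$ holes, with $m$ large. There is a decision tree with at most $2^{m\log^{(k)}m+O(m)}$ leaves that excludes some point of $X$ from all these holes. There is also one of depth $O(m^{1+1/(2^k-1)})$.*

*Proof.* We work in stages $j=k,\dots,1$. Stage $j$ starts with a set $X_j$ of rank at least $j$ and at most $m_j$ remaining holes, where $X_k=X$ and $m_k=m$.

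Take a $d_j$-partition of $X_j$ into parts of rank at least $j-1$, for a number $d_j\le m+1$ chosen below. Locate each remaining hole in a part by following the splits. This takes fewer than $d_j$ queries and has $d_j$ outcomes. Let $X_{j-1}$ be a part with the fewest holes, so that at most $m_{j-1}=\lfloor m_j/d_j\rfloor$ remain. Its points are excluded from the other holes.

With $d_1=m_1+1$, no hole remains at the end. The tree has at most $\prod_jd_j^{m_j}$ leaves and depth at most $\sum_jm_jd_j$.

For size, put $d_j=\lceil\log^{(j-1)}m\rceil$ for $j\ge2$. Then $m_k\log d_k=m\log^{(k)}m+O(m)$. For $j<k$ we have $m_j\le m/\log^{(j)}m$, and so $m_j\log d_j=O(m)$.

For depth, put $y=m^{1/(2^k-1)}$ and $d_j=\lceil y^{2^{k-j}}\rceil$ for $j\ge2$. Then $m_j\le m/y^{2^{k-j}-1}$, and $m_jd_j\le2my$ for every $j$. ∎

**Lemma 10.** *If the rank is $k<\infty$ and the degree is $\mu$, then $\mathrm{PH}_{\mathcal F}(n)$ has a refutation of tree size at most $2^{(n/\mu)\log^{(k)}n+O(n)}$ and one of depth $O(n^{1+1/(2^k-1)})$. In the unstable case it has one of tree size at most $(n+1)2^n$ and depth at most $2n$.*

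*Proof.* In the stable case, take a $\mu$-partition of $H$ into parts with $\mathrm{rk}_{n+1}\ge k$. Locate all holes, with $\mu^n$ outcomes, and apply Lem. 9 to a part with at most $n/\mu$ holes.

In the unstable case, start with $X_0=H$. Split $X_i$ by some $F$ into two parts with $\mathrm{rk}_2\ge n-i-1$. Query $F(i)$, and let $X_{i+1}$ be the part contradicting the answer. Every point of $X_n$ is excluded from all holes. ∎

## 5 Lower Bounds and the Classification

In this section $\mathcal C$ is a monadic symmetric schema with a model over $(H,\mathcal F)$. We walk through a refutation of $\mathcal C(n)$, keeping a nonempty set $A_i$ for each hole, initially $H$.

Atoms without an index are answered according to the model. Any other atom asks whether a hole $i$ lies in some $F\in\mathcal F$. If $A_i$ lies within one side of $F$, we answer accordingly. Otherwise the query is *splitting*. We then choose a side and intersect $A_i$ with it.

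**Lemma 11.** *At the end of the walk, some point belongs to no $A_i$.*

*Proof.* Every choice of points $h(i)\in A_i$ makes all answers true in the model. So the falsified clause is not local, and has the form $\vdash S(\bar t,0),\dots,S(\bar t,n-1)$. A point $b$ satisfying $S(\bar t,b)$ lies in no $A_i$. ∎

Now let the rank be $k$, with $1\le k<\infty$, and let the degree be $\mu$. Fix $d$ with $\mathrm{rk}_d(H)=k$ and $g_d(H)=\mu$, and drop the subscript $d$. Let $\delta_1,\dots,\delta_k\in[1/n,1/2]$.

**Definition 12 (Random walk).** Suppose a query splits a set $A=A_i$ of rank $j$ into nonempty parts $Y,Y'$.

- If both have rank $j$, choose $Y$ with probability $g(Y)/(g(Y)+g(Y'))$.
- If neither has rank $j$, choose each with probability $1/2$.
- If exactly one has rank $j$, call it *common* and the other *rare*. Choose the rare part with probability $\delta_j$.

Let $R_j$ count the rare choices made at sets of rank $j$. Put
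$$v_0=\tfrac12,\qquad v_j=\frac{\delta_jv_{j-1}}d,\qquad \kappa_j=-\ln(1-v_j),\qquad W=\frac{nv_k}\mu,\qquad \Lambda=\sum_{j=1}^k\kappa_jR_j .$$
Note that $v_j\le\kappa_j\le2v_j$. The next lemma says that a refutation must allow many rare choices.

**Lemma 13.** *For each $\eta\in(0,1)$ there is a constant $c$, depending only on $\eta$ and the set system, such that if $W\ge c\log n$, the walk ends with $\Lambda>(1-\eta)W$ with probability at least $1/2$.*

*Proof.* Give a nonempty set the weight $w(A)=v_{\mathrm{rk}(A)}/g(A)$. Consider a part $Y$ of a set $A$ of rank $j$. If $Y$ has smaller rank, then $w(Y)\ge v_{j-1}/d\ge w(A)/\delta_j$. Together with Lem. 5(3), this gives
$$w(Y)\ge w(A)\ \text{ if $Y$ is common},\qquad \Pr[Y\text{ is chosen}]\cdot w(Y)\ge w(A)\ \text{ otherwise}.\tag{1}$$

Let an expert read the sets $F$ of the splitting queries. A hole *agrees* with the expert if all its splitting queries so far were answered by the expert's side. Define
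$$M=e^{-\Lambda}\prod_{i\text{ agrees}}\bigl(1-w(A_i)\bigr).$$

We claim that $M$ is a supermartingale. The expert's side is determined before our random choice, and a query to a hole that already disagrees cannot increase $M$. So let the hole agree, and let $Y$ be the expert's part of its set $A$.

- Suppose $Y$ is common. Choosing $Y$ does not increase $M$, by (1). Choosing the rare part removes the factor $1-w(A)\ge e^{-\kappa_j}$ and increases $\Lambda$ by $\kappa_j$. So again $M$ does not increase.
- Suppose $Y$ is not common. The expected new factor of the hole is $1-\Pr[Y\text{ is chosen}]\,w(Y)\le1-w(A)$, and $\Lambda$ cannot decrease.

This proves the claim. Initially $M=(1-v_k/\mu)^n\le e^{-W}$. By Markov's inequality, the probability of ending with no agreeing hole and $\Lambda\le(1-\eta)W$ is at most $e^{-\eta W}$.

Next we bound the number of splitting queries. Choosing a part that is not common lowers the pair $(\mathrm{rk}(A_i),g(A_i))$ lexicographically, and no choice raises it. So there are at most $(k+1)dn$ such choices. Each splitting query produces one with probability at least $1/n$. With probability at least $3/4$ there are therefore at most $T=4(k+1)dn^2$ splitting queries.

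In that case one of the experts of Lem. 6 follows the point given by Lem. 11, and no hole agrees with it. With $\ell=\mathrm{rk}_2(H)$ we obtain
$$\Pr[\Lambda\le(1-\eta)W]\le\tfrac14+(T+1)^\ell e^{-\eta W},$$
which is at most $1/2$ if $c$ is large enough. ∎

**Theorem 14.** *Let a monadic symmetric schema $\mathcal C$ have a model over a set system of rank $k$, $1\le k<\infty$, and degree $\mu$. Then every refutation of $\mathcal C(n)$ has*
$$\text{tree size at least }2^{(1-o(1))(n/\mu)\log^{(k)}n}\quad\text{and}\quad\text{depth }\Omega\bigl(n\,(n/\log n)^{1/(2^k-1)}\bigr).$$

*Proof.* For size, fix $0<\eta<1/4$ and put $\delta_j=(\log^{(j-1)}n)^{-(1-\eta)}$. Then $W=n^{\eta-o(1)}$, so Lem. 13 applies for large $n$. A leaf determines the whole walk, and is reached with probability at most $\prod_j\delta_j^{R_j}$. Consider a leaf with $\Lambda>(1-\eta)W$.

If $\kappa_kR_k>(1-2\eta)W$, then $R_k\ge(1-3\eta)n/\mu$ for large $n$, since $\kappa_k/v_k\to1$. Hence
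$$R_k\log(1/\delta_k)\ge B:=(1-4\eta)\frac n\mu\log^{(k)}n .$$
Otherwise $\kappa_jR_j>\eta W/k$ for some $j<k$. Then $R_j=\Omega(n\delta_{j+1}\cdots\delta_k)$, and
$$R_j\log(1/\delta_j)=\Omega\left(\frac{n\,(\log^{(j)}n)^\eta}{(\log^{(j+1)}n)^k}\right).$$
For large $n$ this exceeds $n\log^{(j+1)}n\ge B$.

So each such leaf has probability at most $2^{-B}$, and together they have probability at least $1/2$. There are at least $2^{B-1}$ of them. As $\eta$ was arbitrary, the size bound follows.

For depth, put $\eta=1/2$ and $\delta_j=\delta^{2^{k-j}}$, where $\delta=(c'\log n/n)^{1/(2^k-1)}$. Then $W=\Theta(n\delta^{2^k-1})$, so Lem. 13 applies for a large constant $c'$ and gives $\mathbb E\Lambda\ge W/4$. On the other hand, $\delta_j\kappa_j=O(\delta^{2^k})$ for every $j$. A refutation of depth $D$ therefore has $\mathbb E\Lambda=O(D\delta^{2^k})$. Hence $D=\Omega(n/\delta)$. ∎

The NiA clause set of [5] is a finite monadic symmetric schema. Interpret both sorts as $\mathbb N$, with the usual $\le$, $\max$ and $s$, and read the atom $f(x)=i$ as $x=i$. This model has rank one and degree one. So every refutation has tree size at least $n^{(1-o(1))n}$, and none improves on $n!$ by more than a factor $n^{o(n)}$.

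**Theorem 15 (Classification).** *Let $H$ be infinite and let $\mathcal F$ contain the singletons. Let $\mathrm{Size}(n)$ and $\mathrm{Depth}(n)$ be the least tree size and the least depth of a refutation of $\mathrm{PH}_{\mathcal F}(n)$.*

1. *If the system is stable, of rank $k$ and degree $\mu$, then*
$$\log\mathrm{Size}(n)\sim\frac n\mu\log^{(k)}n,\qquad \mathrm{Depth}(n)=n^{1+1/(2^k-1)+o(1)}.$$
2. *If it is unstable, then $2^n\le\mathrm{Size}(n)\le(n+1)2^n$ and $n\le\mathrm{Depth}(n)\le2n$.*

*Every pair $k,\mu\ge1$ occurs.*

*Proof.* By Lem. 10, Thm. 14 and Ex. 8, only the lower bounds in (2) remain. Answer the splitting queries with fair coins. By Lem. 11, every hole receives a splitting query. So every walk has length at least $n$ and probability at most $2^{-n}$. ∎

## 6 There Is No Second Gap

In this section we pass to one-sorted relational sentences with equality, translated over the universe $[n]$ by means of Skolem relations (cf. [10, 17]). A conjunct $\forall\bar x\,\exists y_1\dots y_c\,\theta$ gives a choice clause for each $S_e(\bar x,y_e)$, and the clauses of $\bigwedge_eS_e(\bar x,y_e)\to\theta$. Equalities are evaluated.

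It suffices to exclude large finite models. Small ones can be removed by a conjunct demanding enough elements, whose clauses are eventually satisfiable and share no atom with the rest.

Let $\mathrm{Pair}_k$ state that binary relations $\pi_1,\dots,\pi_k$ are partial functions of their first argument, and that
$$\forall x_1\dots x_k\,\exists z\ \bigl(\pi_1(z,x_1)\wedge\dots\wedge\pi_k(z,x_k)\bigr).$$

**Theorem 16.** *For $k\ge2$, the least tree size of a refutation of $\mathrm{Pair}_k$ over $[n]$ is $2^{(1+o(1))n\log^{(k)}n}$.*

*Proof.* Regard $z$ as the index, and regard the $x_j$, now ranging over $\mathbb N$, as part of the predicate names. This gives a monadic schema $\mathcal P_k$ such that $\mathcal P_k(n)$ contains the translation. It has a model over the flats of $\mathbb N^k$, so Thm. 14 gives the lower bound.

For the upper bound, use the tree of Lem. 9. At stage $j$, locate $z$ by querying $\pi_j(z,0),\dots,\pi_j(z,d_j-2)$, and assign it the value $d_j-1$ if all are false. Here $d_j\le n$ for large $n$. We obtain a tuple $\bar x$ such that, for every $z$, some $\pi_j(z,x_j)$ is false or some $\pi_j(z,x)$ with $x\ne x_j$ is true. Searching the choice clause of $\bar x$ finishes the refutation, with $O(n)$ further leaves on each branch. ∎

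For set systems, Thm. 15 allows only a discrete list of growth rates. Sentences can realize the rates in between, because they can make the degree grow slowly with $n$.

**Theorem 17.** *For every $k\ge1$ and every rational $0<\alpha<1$ there is a first-order sentence without finite models whose translation has least tree size $2^{\Theta(n(\log^{(k)}n)^\alpha)}$.*

*Proof.* Write $1-\alpha=a/c$ with positive integers $a,c$, and put $L=\log^{(k)}n$. Let $V_0$ be the universe, and let $V_1,\dots,V_k$ be unary predicates. Let $\psi$ state, for $1\le t\le k$, that any distinct $x,y\in V_{t-1}$ are separated by some $u$, meaning that $E_t(x,u)$ and $E_t(y,u)$ differ. Here $u$ is an element of $V_t$ for $t<k$, and a $c$-tuple from $V_k$ for $t=k$.

Our sentence states $\psi$, that $\pi_1,\dots,\pi_{a+k}$ are partial functions, and that every tuple $(\bar u,\bar x)\in V_k^a\times V_0^k$ is their tuple of values at some $z$.

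*Lower bound.* Binary codes give a model of $\psi$ on $[n]$ with $|V_k|=\Theta(L^{1/c})$. Fix the atoms of $\psi$ accordingly, including its Skolem atoms. Distribute $[n]$ evenly among the labels $\bar u\in V_k^a$, and fix $\pi_1,\dots,\pi_a$ to record the labels. Set $S(\bar u,\bar x,z)$ true if $\bar u$ is not a label, and false if $\bar u$ is a label other than that of $z$.

The remaining clauses form one component for each label, and different components share no atom. Each component is contained in a copy of $\mathcal P_k(m)$ with $m=\Theta(nL^{\alpha-1})$. After removal of weakenings, the restricted refutation lies in one component. By Thm. 14, its size is $2^{\Omega(mL)}=2^{\Omega(nL^\alpha)}$.

*Upper bound.* Start with a set $U_0$ of $\lceil n^{1/3}\rceil$ elements. For every pair in $U_{t-1}$, search for its Skolem witnesses and query the atoms of the corresponding instance of $\psi$. Unless a clause is falsified, at least $\log|U_{t-1}|$ different separators appear. For $t<k$, keep $\lceil\log|U_{t-1}|\rceil$ of them as $U_t$. For $t=k$, we can keep $s=\Theta(L^{1/c})$ elements known to lie in $V_k$. There are $O(n^{2/3})$ pairs in all, so this part has $2^{o(n)}$ outcomes.

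Next, locate every $z$ among the $s^a$ known labels, as in Thm. 16. This has $s^{an}=2^{O(n\log L)}$ outcomes. Some label receives at most $m=\lfloor n/s^a\rfloor$ elements. On these, run the $k$ stages of Lem. 9 and finish as in Thm. 16. This multiplies the size by $2^{O(mL)}=2^{O(nL^\alpha)}$. ∎

## 7 Atoms with Several Indices and Resolution Proof Schemata

In this section $\mathcal C$ is a finite symmetric schema whose predicates have at most $r\ge1$ index arguments. We assume that it has a model over a stable system, and prove a superlinear depth bound. The holes can no longer be treated independently, since moving one changes what the earlier answers say about the others.

Write $\dim$ for $\mathrm{rk}_2$, and let $\ell\ge1$ bound $\dim H$. Put $\lambda=2^{\ell+1}$, $K=(2\lambda)^r$, $a=4\lambda\ell$ and $\varepsilon=\frac1{10}(2a+12)^{-\ell}$. Define
$$u_\ell=\lceil n^\varepsilon\rceil,\qquad u_{j-1}=u_j^{2a+12},\qquad m_j=n/u_j,\qquad\theta_j=m_j/8,\qquad\Delta_j=u_j^3,\qquad t_j=u_j^4 .$$
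Thus $\Delta_1\le u_0=O(n^{0.1})$, and every $m_j$ is $\Omega(n^{0.9})$. Throughout, $n$ is large.

### 7.1 Places and cells

**Definition 18.** A *place* is a finite sequence of at least $t_\ell$ points such that every $F\in\mathcal F$ has a side containing fewer than $\lambda$ of its entries. Constant sequences are identified with points.

A *cell* of dimension $j$ is a set $Y$ with $\dim Y=j$, together with a sequence of $t_j$ points of $Y$, its *sample*. Every $F$ must have a side $Z$ that contains fewer than $\lambda$ entries of the sample and satisfies $\dim(Y\cap Z)<j$. For $j=0$ the sample is constant.

The next two lemmas are proved in the Appendix.

**Lemma 19.** *Every subset of $H$ is a union of cells, each obtained by intersecting it with at most $\ell$ sides. At most one of these cells has dimension $\ell$, and at most $u_{i+1}^a$ have dimension $i$, for each $i<\ell$.*

**Lemma 20.** *Put every hole at a place, and choose an entry for each hole uniformly and independently. Then every ground atom takes one truth value, called its* value, *with probability at least $1-K/t_\ell$.*

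*Suppose a hole $x$ of the atom is at the sample of a cell $Y$. Then there are at most $K$ sets, the* exceptions, *such that the value is unchanged when $x$ alone moves to a place whose entries lie in $Y$ outside them. Each exception is the intersection of $Y$ with a side, has dimension less than $\dim Y$, and contains fewer than $\lambda$ entries of the sample.*

### 7.2 The adversary

Suppose $\mathcal C(n)$ has a refutation of depth $D\le nu_\ell$. We describe a walk through it.

A hole is either *fixed* at a point, or sits at the sample of a cell, whose dimension is its *level*. In the second case it is *active* or *retired*. An active hole $x$ has a subset $A_x$ of its cell, and it *supports* the points of $A_x$. The *load* of a hole is the number of answered atoms containing it. Holes that share an answered atom are *neighbours*. We maintain the following invariant.

> **(I)** Every answered atom has the answered value. This remains true if any one active hole $x$ moves to a place with all entries in $A_x$.

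Initially, cover $H$ by Lem. 19. Put $\lceil m_i\rceil$ active holes in each cell of dimension $i$, with $A_x$ equal to the cell. This uses $o(n)$ holes. Fix the others anywhere.

To *cut* an active hole $x$ of level $j\ge1$ for an atom is to remove the atom's current exceptions from $A_x$ and append them to the *log* of level $j$. At level $0$ all exceptions are empty, and cutting does nothing. There are three operations.

- **Answer.** Answer a query by its value, and cut its active holes for it.
- **Fix.** Before the next query, fix in turn each hole of level $j\ge1$ whose load has reached $\Delta_j$. Use an entry of its sample outside all current exceptions of its answered atoms. One exists because $K\lambda\Delta_j<t_j$. Cut its active neighbours for the shared atoms.
- **Move.** Send an active hole $x$ to a cell $Y\subseteq A_x$ of dimension $i$ below its level, and put $A_x=Y$. Retire its neighbours of level greater than $i$. Cut its other active neighbours for the shared atoms.

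By Lem. 20, these operations preserve (I). A hole of level $j\ge1$ always has load at most $\Delta_j$, so one operation adds $O(\Delta_1)$ log entries. Each hole changes place at most $\ell+1$ times, so the logs have total length $O(D)$.

Moves take place only in *repairs*. Level $j\ge1$ is *due* if its log has grown by at least $\theta_j$ since its last repair began, or since the start. After each Answer or Fix, visit the levels $1,\dots,\ell$ in increasing order and repair those that are due. After a Move into level $i$, do the same for the levels $1,\dots,i$.

To repair level $j$, first cover $A_x\cap Z$ by Lem. 19, for every active $x$ of level $j$ and every entry $Z$ of the log of level $j$. The pair $(x,Z)$ *offers $b$ at $i$* if $b$ lies in a cell of dimension $i$ of this cover. Then, for $i=0,\dots,j-1$, choose a *batch* by the following lemma and perform its Moves one by one. Skip any hole that has been retired in the meantime.

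**Lemma 21.** *There is a set of at most $3nu_{i+1}^{-a-8}$ active holes of level $j$, no two of them neighbours, each with a target cell of dimension $i$ inside its set $A_x$, with the following property. If at least $m_j\theta_j/(2\ell)$ pairs $(x,Z)$, with $x$ still active at level $j$, offer $b$ at $i$, then at least $2m_i$ of these holes have targets containing $b$.*

The proof is in the Appendix. During a repair of level $j$, including the repairs nested in it, all Moves go into levels below $j$. Hence no hole of level $j$ or higher is cut during this time, and the targets remain valid.

### 7.3 The depth bound

**Lemma 22.** *Let $j\ge1$. Over the whole walk, the Moves into levels below $j$ move or retire $o(m_j)$ holes, and $o(m_j)$ holes of level $j$ are fixed.*

*Proof.* Any level $j'$ is repaired $O(D/\theta_{j'})=O(u_{j'}^2)$ times. Let $i<j$ and $u=u_{i+1}$. There are $O(u^2)$ batches into level $i$. Each has $O(n/u^8)$ Moves, and each Move retires $O(u^3)$ holes. The total is $O(n/u^3)=o(m_j)$. At most $rD/\Delta_j=o(m_j)$ holes ever reach load $\Delta_j$. ∎

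**Lemma 23.** *At the end of the walk, every point has a supporter.*

*Proof.* Given $b$, let $j$ be least such that at some moment $b$ had at least $m_j$ supporters of level $j$. The initial position shows that $j$ exists. Holes of level $0$ never change, so assume $j\ge1$.

By Lem. 22, only $o(m_j)$ of these supporters are lost other than by cuts. Each loss by a cut adds a set containing $b$ to the log of level $j$. If fewer than $\theta_j$ such entries are added, we are done.

Otherwise, consider the operation at which their number reaches $\theta_j$. From then until the next repair of level $j$, or until the end of the walk if there is none, the log grows by at most $\theta_j+O(\Delta_1)$. The total loss is at most $2\theta_j+o(m_j)<m_j/2$. If there is no such repair, we are again done.

If there is one, at least $m_j/2$ supporters remain at level $j$ throughout it. Each of them, paired with any of the at least $\theta_j$ log entries containing $b$, offers $b$ at some dimension below $j$. So Lem. 21 applies to $b$ for some $i<j$, and at least $2m_i$ members of that batch have targets containing $b$.

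The members of the batch are not neighbours. All other Moves made during its execution go into levels below $i$. So no member is cut during the batch, and by Lem. 22 only $o(m_i)$ are retired or moved further. Afterwards $b$ has at least $m_i$ supporters of level $i$, contradicting the choice of $j$. ∎

**Theorem 24.** *If a finite symmetric schema $\mathcal C$ has a model over a stable set system, then for some $\varepsilon>0$ and all large $n$, every refutation of $\mathcal C(n)$ has depth greater than $n^{1+\varepsilon}$.*

*Proof.* Otherwise the walk above ends at a clause falsified by the values. Local clauses have bounded length. By Lem. 20 and a union bound, some choice of entries would then falsify such a clause in the model. So the clause is a choice clause $\vdash S(\bar t,\bar x,0),\dots,S(\bar t,\bar x,n-1)$.

The holes in $\bar x$ have load at least $n>\Delta_1$. They are therefore fixed or of level $0$, and sit at points. Let $b$ be a witness for $S$ at these points, and let $y$ support $b$.

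If $y$ is not in $\bar x$, moving $y$ to $b$ makes $S(\bar t,\bar x,y)$ true, contrary to (I). If $y$ is in $\bar x$, it has level $0$. Its point and $b$ then lie in the same members of $\mathcal F$, so $S(\bar t,\bar x,y)$ is already true. This also contradicts (I). ∎

Lem. 3 now gives the following.

**Corollary 25.** *If an arithmetic-free resolution proof schema refutes a finite symmetric schema $\mathcal C$, then $\mathcal C$ has no model over a stable set system. Equivalently, in every model of $\mathcal C$ some atom has the order property in an index variable.*

In particular, no such proof schema refutes the NiA clause set. That special case can also be derived from Lem. 3 and the bound of [10].

## 8 Conclusion

We have determined the asymptotic tree size and depth exponents of the infinitary pigeonhole principle over every infinite set system containing the singletons. The factorial growth met in [5, 6] is the first level of a hierarchy indexed by Shelah's rank. For finite symmetric schemata, an arithmetic-free resolution proof schema can exist only if every model defines an order. The same analysis shows that tree resolution has no second gap.

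Several questions remain. With several indices per atom we have proved only a depth bound, and its exponent is far from that of Thm. 14. We do not know whether a stable model forces tree size $2^{\omega(n)}$ in that setting. Cor. 25 gives a necessary condition only, and does not cover proof schemata that use defined arithmetic functions in their calls. Finally, it would be interesting to know how the rank affects the size of refutations that reuse derived clauses.

## A Proofs Omitted from Sec. 7

### A.1 Proof of Lem. 19

There are no points $b_1,\dots,b_\lambda$ and sides $Z_1,\dots,Z_\lambda$ such that $b_q\in Z_p$ exactly when $q\le p$. Indeed, repeated halving of such a *ladder* would give $\dim H\ge\ell+1$.

A set of dimension $0$ is a cell. Let $\dim X=j\ge1$, and call a side $Z$ *small* if $\dim(X\cap Z)<j$. Every $F$ has a small side.

We try to choose $t_j$ points of $X$ in succession. Whenever the points at a nonempty set $E$ of positions lie in a common small side, we select one such side $Z_E$ as soon as these points have been chosen. All later points must avoid $Z_E$.

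No small side contains $\lambda$ of the chosen points, since the sides selected for the initial segments of these positions would form a ladder. So at most $t_j^\lambda$ sides are selected. If the construction reaches length $t_j$, then $X$ is a cell. Otherwise $X$ is the union of the sets $X\cap Z_E$. These have smaller dimension, and we continue with each of them.

By induction, the number of cells of dimension $i$ is at most $\prod_{j>i}t_j^\lambda$. This is $1$ for $i=\ell$, and at most $u_{i+1}^a$ otherwise. ∎

### A.2 Proof of Lem. 20

Let $y$ be a hole of the atom. For fixed points at the other holes, the atom defines a member of $\mathcal F$ in $y$. It therefore has the same truth value at all but fewer than $\lambda$ entries of the place of $y$. This truth value is the majority over the first $2\lambda$ entries.

So, with error probability at most $\lambda/t_\ell$, the atom equals a Boolean combination of $2\lambda$ atoms in which $y$ is replaced by parameters. Eliminating all holes in turn leaves a constant. The total error is at most $\sum_{q<r}(2\lambda)^q\lambda/t_\ell\le K/t_\ell$, which proves the first claim.

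Now eliminate all holes except $x$. This leaves a Boolean combination of at most $K$ members of $\mathcal F$. For each fixed point at $x$, it agrees with the atom except with probability at most $K/t_\ell$. For each of these members, take as an exception the set $Y\cap Z$ provided by Def. 18.

On the rest of $Y$ the combination is constant. This constant is the value whenever all entries of the place of $x$ lie there. It is also the value at the sample of $Y$, where the error is at most $(K+K\lambda)/t_\ell<1/2$. ∎

### A.3 Proof of Lem. 21

Put $u=u_{i+1}$ and $p=u^{-a-8}$. Each active hole $x$ of level $j$, independently and with probability $p$, draws a uniform log entry $Z$ and a uniform number in $\{1,\dots,u^a\}$. If the cover of $A_x\cap Z$ has a cell of dimension $i$ with that number, then $x$ is selected with this target.

The log has length $O(nu)$, and $m_j\ge n/u$. For a point $b$ as in the statement, the expected number of selected holes whose target contains $b$ is therefore
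$$\Omega\left(\frac{m_j^2\,p}{nu\cdot u^a}\right)=\Omega\bigl(nu^{-2a-11}\bigr)=\Omega(um_i).$$
By Chernoff's bound, this number is at least $3m_i$ except with probability $e^{-\Omega(m_i)}$.

Each log entry introduces at most one new member of $\mathcal F$, and each cell at most $\ell$. So all the cells concerned are Boolean combinations of $n^{O(1)}$ members. By Lem. 6, these divide $H$ into $n^{O(1)}$ classes. The estimate thus holds for all relevant $b$ simultaneously with probability $1-o(1)$.

With probability at least $2/3$, at most $3np$ holes are selected. There are $O(nu)$ pairs of neighbours, so the expected number of selected pairs is $O(nup^2)=o(m_i)$. Some outcome therefore satisfies both preceding bounds and has at most $m_i$ selected pairs of neighbours. Deleting one hole from each such pair gives the batch. ∎
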